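# Face dimension and the evaluation complexity of nonlinear equations with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many evaluations of a Lipschitz mapping $F$ are needed to find a point of a convex body $C$ with residual at most $\varepsilon$, when $F$ has a zero in $C$ and its monotonicity properties are assumed on $C$ only. Let $C$ be a fixed semialgebraic body whose proper faces have largest dimension $d$. The optimal number of evaluations has order $\varepsilon^{-d}+\log(1/\varepsilon)$ under pseudomonotonicity or a Minty-type condition, and order $\varepsilon^{-(d-1)/2}+\log(1/\varepsilon)$ under monotonicity. If the derivatives up to order $p-1$ are Lipschitz and available, the first exponent becomes $d/p$. The upper bounds are deterministic, and the lower bounds also hold for randomized algorithms. An example shows that the first formula can fail for bodies that are not semialgebraic.

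**MSC:** 65H10; 90C60; 52A27

**Keywords:** nonlinear equations; convex constraints; Minty condition; evaluation complexity; cutting planes

## 1 Introduction

Let $C\subset\mathbb R^n$ be a convex body, that is, a compact convex set with nonempty interior, and let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz continuous. We study the system

$$F(x)=0,\qquad x\in C, \tag{1.1}$$

whose solution set $S$ is always assumed nonempty. The weakest structural assumption we use is the Minty-type condition

$$\langle F(y),y-x^*\rangle\ge 0\qquad (y\in C,\ x^*\in S). \tag{1.2}$$

It follows from pseudomonotonicity on $C$, meaning that $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for $x,y\in C$. In particular it follows from monotonicity on $C$.

Solodov and Svaiter [1] solved monotone equations by a regularized Newton step followed by a projection onto a separating hyperplane, and Wang and Wang [2] treated convex constraints. Zheng [3] proposed to replace monotonicity by (1.2). However, (1.2) concerns only points of $C$, while the convergence proof in [3] applies it at trial points that may lie outside $C$. Example 5.1 shows that the algorithm can then break down. This leaves two questions. What can any algorithm achieve under (1.2) as it is stated? And how much is lost in passing from monotonicity on $C$ to (1.2)?

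For the variational inequality associated with $F$ and $C$, little is lost. Cutting plane methods solve it with a number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$. This is classical for monotone mappings [4], and Anagnostides, Farina, Sandholm and Zhang [5] proved it under the Minty condition; see [6] for set-valued mappings. These results do not solve (1.1), because at a boundary solution of the variational inequality $F$ may be a large normal vector. The lower bounds in [5] concern another task, that of finding an approximate Minty solution.

We answer both questions for every semialgebraic body. Let $d$ be the largest dimension of a convex subset of $\partial C$, or equivalently of a proper face of $C$. The optimal worst-case number of evaluations needed to find $x\in C$ with $\|F(x)\|\le\varepsilon$ has the following order as $\varepsilon\to0$ (Theorems 3.1 and 4.1).

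| Assumption on $C$ | $d=0$ | $d=1$ | $d\ge2$ |
|---|---|---|---|
| (1.2), or $F$ pseudomonotone | $\log(1/\varepsilon)$ | $\varepsilon^{-1}$ | $\varepsilon^{-d}$ |
| $F$ monotone | $\log(1/\varepsilon)$ | $\log(1/\varepsilon)$ | $\varepsilon^{-(d-1)/2}$ |

A ball has $d=0$, the intersection of the second-order cone with the unit ball has $d=1$, and a polytope has $d=n-1$. The constants depend on $C$, and hence on $n$. We count evaluations only, not arithmetic operations. To our knowledge, matching bounds for this problem have not appeared before. The main work is the upper bound in the monotone case, where no logarithmic factor is lost.

## 2 Preliminaries and algorithms

We write $B$ for the closed unit ball and $\Pi_\Omega$ for the projection onto a closed convex set $\Omega$. Rescaling affects only constants, so we assume $\operatorname{diam}C\le1$. Fix a ball $x_c+\rho B\subset C$.

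For an integer $p\ge1$, let $\mathcal F_p$ be the class of mappings with $S\ne\emptyset$ that satisfy (1.2) and for which $F,DF,\dots,D^{p-1}F$ are $1$-Lipschitz. Let $\mathcal M$ consist of the members of $\mathcal F_1$ that are monotone on $C$.

An algorithm knows $C$. An *evaluation* at $x\in\mathbb R^n$ returns $F(x),\dots,D^{p-1}F(x)$, with $p=1$ for $\mathcal M$. The algorithm *succeeds*, and stops, when it evaluates $F$ at a point $x\in C$ with $\|F(x)\|\le\varepsilon$. We denote by $N(\mathcal G,\varepsilon)$ the least number of evaluations with which a deterministic algorithm can guarantee success on a class $\mathcal G$. A randomized algorithm must succeed with probability at least $1/2$ on each member of the class. Throughout, $\varepsilon$ is sufficiently small, and the constants in $\lesssim$ and $\asymp$ depend only on $C$ and $p$.

We use the theorems of Grünbaum [7] and John [8].

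**Lemma 2.1**

(1) *A halfspace whose boundary contains the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

(2) *For a compact convex set $K$ of dimension $m$ there are a point $b$ and a centered ellipsoid $E$ such that $b+E\subset K\subset b+mE$.*

For $0<r\le\rho$, let $\tau(r)$ be the infimum of $\operatorname{dist}(z,\partial C)$ over the centers $z$ of all $(d+1)$-dimensional Euclidean discs of radius $r$ contained in $C$. We call $C$ *tame* if $\tau(r)\ge r^\kappa$ for some $\kappa>0$ and all small $r$.

**Lemma 2.2** *The function $\tau$ is positive. If $C$ is semialgebraic, or if $d=n-1$, then $C$ is tame.*

*Proof* The infimum is attained by compactness. If the center of such a disc belonged to $\partial C$, a supporting hyperplane there would contain the whole disc, contrary to the definition of $d$.

If $C$ is semialgebraic, then so is $s\mapsto1/\tau(1/s)$, by the Tarski–Seidenberg theorem. A semialgebraic function of $s$ is bounded by a power of $s$ for large $s$ [9, Section 2.6]. If $d=n-1$, then $\tau(r)\ge r$. □

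Both of our methods begin with the following procedure.

**Algorithm 2.1** Given $r\in(0,\rho]$, put
$$t=\min\{\varepsilon/2,\ \rho/2,\ \tau(r)\},\qquad k_1=\lceil3n\log(3/t)\rceil,\qquad P_0=\{x:x+tB\subset C\}.$$
Perform Steps 1 and 2 for $k=0,\dots,k_1-1$, and then Step 3.

Step 1. Let $x^k$ be the centroid of $P_k$. Evaluate $F$ at $x^k$ and at $y^k=x^k-tF(x^k)/\|F(x^k)\|$.

Step 2. Set $P_{k+1}=\{x\in P_k:\langle F(y^k),x-x^k\rangle\le0\}$.

Step 3. Return $K=\{x\in C:\langle F(y^k),x-y^k\rangle\le0\text{ for all }k<k_1\}$.

**Remark 2.1** The halfspaces in Step 3 are those of [1–3]. Using an extra step to give a cutting plane method a strict margin is the idea of [5]. We run the method on the inner body $P_0$ in order to exclude every point that is not close to $\partial C$.

Both $x^k$ and $y^k$ belong to $C$. Until success occurs, their residuals therefore exceed $\varepsilon$, and all steps are well defined.

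**Lemma 2.3** *Let $F\in\mathcal F_1$. Unless Algorithm 2.1 succeeds, $S\subset K$, and $K$ lies within distance $nr$ of a $d$-dimensional affine subspace $A$ that meets $K$.*

*Proof* Condition (1.2) gives $S\subset K$. Since $\|F(y^k)-F(x^k)\|\le t\le\|F(x^k)\|/2$,

$$\langle F(y^k),x^k-y^k\rangle\ge\tfrac t2\|F(x^k)\|\ge\tfrac t3\|F(y^k)\|. \tag{2.1}$$

Suppose that $z\in K\cap P_0$. Each point $z'$ of $z+\frac t3(P_0-z)$ lies in $P_0$ and within $t/3$ of $z$. By (2.1), for every $k<k_1$,
$$\langle F(y^k),z'-x^k\rangle\le\tfrac t3\|F(y^k)\|+\langle F(y^k),z-y^k\rangle-\langle F(y^k),x^k-y^k\rangle\le0.$$
Hence $\operatorname{vol}P_{k_1}\ge(t/3)^n\operatorname{vol}P_0$. This contradicts Lemma 2.1(1), because $(1-1/e)^{k_1}<e^{-k_1/3}\le(t/3)^n$.

Thus $K\cap P_0=\emptyset$. As $t\le\tau(r)$, the set $K$ contains no $(d+1)$-dimensional disc of radius $r$. The ellipsoid of Lemma 2.1(2) for $K$ therefore has at most $d$ semiaxes of length at least $r$. Take $A$ through its center and containing these axes. □

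## 3 Complexity under the Minty-type condition

We first record two lower bound arguments. Both apply to randomized algorithms.

**Lemma 3.1**

(1) *Let $U_1,\dots,U_M\subset\mathbb R^n$ be disjoint closed sets, and let $F_i=F_0$ outside $U_i$, where $\|F_0\|>\varepsilon$ everywhere. Then at least $M/2$ evaluations are needed on $\{F_1,\dots,F_M\}$.*

(2) *On the monotone members of $\mathcal F_p$, the number of evaluations needed is $\gtrsim\log(1/\varepsilon)$.*

*Proof* (1) Fix the random choices and run the algorithm for $N$ evaluations on $F_0$. If no query lies in $U_i$, the run on $F_i$ is the same and fails. So it succeeds for at most $N$ indices. Averaging gives $N\ge M/2$.

(2) Let $\varphi$ be smooth, odd and nondecreasing, with $\varphi=1$ on $[1,\infty)$. Put $F_i(x)=2\varepsilon\varphi((x_1-a_i)/\delta)e_1$, where $e_1$ is the first coordinate vector and $\delta$ is a sufficiently large constant times $\varepsilon^{1/p}$. We can choose $M\gtrsim1/\delta$ numbers $a_i$ so that each hyperplane $x_1=a_i$ meets $C$ and the slabs $|x_1-a_i|\le\delta$ are disjoint. Then $F_i$ is monotone and belongs to $\mathcal F_p$.

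Success requires a query in the correct slab, and every earlier query has only two possible answers. For fixed random choices, $N$ evaluations therefore succeed for at most $2^N$ indices. Hence $2^N\ge M/2$. □

For the remaining lower bounds, take a $d$-dimensional convex subset of $\partial C$ and move one of its relative interior points to the origin. A supporting hyperplane at the origin contains that subset. We obtain a $d$-dimensional subspace $L$, a unit vector $e_0\perp L$ and $\rho_0>0$ such that

$$D:=L\cap\rho_0B\subset C,\qquad\langle e_0,x\rangle\ge0\quad(x\in C). \tag{3.1}$$

**Theorem 3.1** *If $C$ is tame, then for each $p\ge1$,*
$$N(\mathcal F_p,\varepsilon)\asymp\varepsilon^{-d/p}+\log(1/\varepsilon).$$
*The upper bound uses evaluations in $C$ only. The lower bound holds for every convex body and for randomized algorithms, even if $F$ is required to be pseudomonotone on $C$.*

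*Proof* Put $\delta=(\varepsilon/2)^{1/p}$ and run Algorithm 2.1 with $r=\delta/(4n)$. By tameness this costs $O(\log(1/\varepsilon))$ evaluations. Choose a maximal subset of $K$ whose points are more than $\delta$ apart. Their projections onto $A$ are more than $\delta/2$ apart, so there are $O(\delta^{-d})$ of them.

At each such point $z$, one evaluation gives the Taylor polynomial $F_z$ of degree $p-1$. On $C\cap(z+\delta B)$ we have $\|F-F_z\|\le\delta^p=\varepsilon/2$. Evaluate $F$ at a minimizer of $\|F_z\|$ over this set. One of these sets contains a solution, and the corresponding minimizer has residual at most $\varepsilon$.

For the lower bound, Lemma 3.1(2) gives the logarithmic term, so let $d\ge1$. Let $\psi\ge0$ be a smooth function that vanishes only at $0$ and equals $1$ outside $B$. Now let $\delta$ be a sufficiently large constant times $\varepsilon^{1/p}$. Choose $M\gtrsim\delta^{-d}$ points $z_i\in D$ with disjoint balls $U_i=z_i+\delta B$, and put
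$$F_i(x)=2\varepsilon\,\psi\big((x-z_i)/\delta\big)e_0.$$
The required Lipschitz bounds hold, and $z_i$ is the only zero.

Let $x,y\in C$ satisfy $\langle F_i(x),y-x\rangle\ge0$. Then $\langle e_0,y-x\rangle\ge0$, by positivity of $\psi$ if $x\ne z_i$ and by (3.1) if $x=z_i$. Thus $\langle F_i(y),y-x\rangle\ge0$, and $F_i$ is pseudomonotone on $C$. Apply Lemma 3.1(1) with $F_0=2\varepsilon e_0$. □

**Remark 3.1** The case $p=2$ covers Newton-type methods such as the one in [3], with $G_k=F'(x^k)$. On a polytope, any such method needs $\gtrsim\varepsilon^{-(n-1)/2}$ evaluations in the worst case over $\mathcal F_2$.

## 4 Complexity under monotonicity

Under monotonicity we need not come close to a solution. It is enough to find approximate solutions of the variational inequality whose convex hull comes close to one.

Fix $\eta\in(0,1/2]$. For $z\in C$ put $y(z)=\Pi_C(z-\frac12F(z))$, and say that $z$ *passes* if $\|z-y(z)\|\le\eta^2$. Part (1) of the next lemma is the strict separation used in [5].

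**Lemma 4.1** *Let $F\in\mathcal M$ and $x^*\in S$.*

(1) *If $z$ does not pass, then $\langle F(y(z)),z-x^*\rangle>\eta^4$.*

(2) *If $\bar z$ is a convex combination of points $z_i$ that pass, then*
$$\rho\min_i\|F(z_i)\|\le\|\bar z-x^*\|+4\eta.$$

*Proof* Note that $\|F\|\le1$ on $C$. For $y=y(z)$, the projection inequality reads

$$\langle F(z),x-y\rangle\ge2\langle z-y,x-y\rangle\qquad(x\in C). \tag{4.1}$$

Taking $x=z$ and using Lipschitz continuity gives $\langle F(y),z-y\rangle\ge\|z-y\|^2$. Adding (1.2) proves (1).

If $z_i$ passes, (4.1) gives $\langle F(z_i),x-z_i\rangle\ge-3\eta^2$ for all $x\in C$. Let $w=\bar z+\eta(x_c-\bar z)$, so that $w+\eta\rho B\subset C$. Minimizing over $x$ in this ball and using monotonicity, we get
$$\eta\rho\|F(z_i)\|-3\eta^2\le\langle F(z_i),w-z_i\rangle\le\langle F(w),w-z_i\rangle.$$
Average with the weights defining $\bar z$. The right side becomes
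$$\langle F(w),w-\bar z\rangle\le\eta\|w-x^*\|\le\eta(\|\bar z-x^*\|+\eta),$$
which proves (2). □

The points that pass need not form a convex set, and a cut may remove points that passed earlier. So we cannot simply approximate a fixed convex body by a polytope. We shall instead place queries in the caps of a shrinking body.

For a convex body $Q\subset\mathbb R^d$ with support function $h$, and for $u,v\in\mathbb R^d$, define
$$Z^\lambda(u)=\{x\in Q:\langle u,x\rangle\ge h(u)-\lambda\},\qquad Z(u)=Z^1(u),\qquad|v|_u=\max_{x,x'\in Z(u)}\langle v,x-x'\rangle.$$
Then $|\cdot|_u$ is a norm and $|u|_u\le1$. If $a$ maximizes $\langle u,\cdot\rangle$ over $Q$, convexity gives

$$Z^\lambda(u)\subset a+\lambda(Z(u)-a)\qquad(\lambda\ge1). \tag{4.2}$$

**Lemma 4.2** *If $|w-u|_u\le1/2$, then $Z(w)\subset Z^2(u)$, $Z(u)\subset Z^2(w)$, and $\frac12|\cdot|_u\le|\cdot|_w\le2|\cdot|_u$.*

*Proof* For $x\in Q$ put $s=\langle u,a-x\rangle\ge0$. By (4.2),
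$$|\langle w,a-x\rangle-s|\le\tfrac12\max\{1,s\}.$$
If $x\in Z(w)$, then $\langle w,a-x\rangle\le1$, which forces $s\le2$. This is the first inclusion.

The same inequality gives $h(w)\le\langle w,a\rangle+1/2$, and $\langle w,a-x\rangle\le3/2$ for $x\in Z(u)$. This is the second inclusion. The comparison of norms follows from (4.2). □

**Lemma 4.3** *Let $d\ge2$, let $Q\subset2B\subset\mathbb R^d$ be a convex body, and let $T\ge1/4$ and $\nu>0$. Put $\sigma=\nu T^{(d+1)/2}$ and*
$$\mathcal U=\{u:T\le\|u\|\le2T,\ \nu/2\le\operatorname{vol}Z(u)\le\nu\}.$$
*There is a finite set $X(Q,T,\nu)$ that meets the interior of every convex set of volume at least $\nu/2$ contained in some $Z(u)$, $u\in\mathcal U$, and that satisfies*

$$\#X(Q,T,\nu)\lesssim T^{(d-1)/2}\big(\min\{\sigma^{-1},\sigma^{1/(8d)}\}+T^{-1/4}\big). \tag{4.3}$$

*The constant depends only on $d$.*

*Proof* Assume $\mathcal U\ne\emptyset$. Put $\hat Q=Q+T^{-1}B\subset6B$ and denote its caps by $\hat Z$. In this proof the norms $|\cdot|_u$ are those of $\hat Q$.

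Let $u\in\mathcal U$, and let $a$ be as in (4.2). The support function of $\hat Q$ is $h(u)+\|u\|/T$, so

$$Z(u)+\frac{u}{T\|u\|}\subset\hat Z(u)\subset Z(u)+T^{-1}B. \tag{4.4}$$

Moreover, $\hat Z(u)$ contains the ball of radius $1/(4T)$ centered at $a+3u/(4T\|u\|)$. Hence $\|v\|/(2T)\le|v|_u\le12\|v\|$.

*Construction.* The sets $V(u)=\{w:|w-u|_u\le1/10\}$, $u\in\mathcal U$, lie in $3TB$ and contain balls of radius $1/120$. So there is a finite maximal disjoint family $V_i=V(u_i)$, $i=1,\dots,M$.

For $u\in\mathcal U$, choose $i$ and $w\in V(u)\cap V_i$. Lemma 4.2 gives $|\cdot|_{u_i}\le2|\cdot|_w\le4|\cdot|_u$, and therefore $|u-u_i|_{u_i}\le1/2$. By (4.4) the same bound holds for the norm defined by $Z(u_i)$. Lemma 4.2, applied to $Q$, now yields $Z(u)\subset Z^2(u_i)$. The latter set has volume at most $2^d\nu$ by (4.2).

For any convex body $Y$, some set of $O(1)$ points meets the interior of every convex subset of relative volume at least $2^{-d-1}$. Indeed, after an affine map $B\subset Y\subset dB$. Such a subset then has volume $\gtrsim1$ and diameter at most $2d$, so by Lemma 2.1(2) it contains a ball of radius $\gtrsim1$. A fixed grid therefore suffices. Let $X$ be the union of these sets for $Y=Z^2(u_i)$, $i\le M$. It remains to bound $M$.

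*Two packing inequalities.* Choose centered ellipsoids $E_i$ with $b_i+E_i\subset\hat Z(u_i)\subset b_i+dE_i$, and put $\nu_i=\operatorname{vol}E_i$. The set $V_i$ contains $u_i+(20d)^{-1}E_i^\circ$, where $E_i^\circ$ is the polar ellipsoid. Thus

$$\operatorname{vol}V_i\gtrsim\nu_i^{-1},\qquad\sum_i\nu_i^{-1}\lesssim T^d. \tag{4.5}$$

We claim that the sets $W_i=b_i+\frac12E_i$ have bounded overlap. Let $x\in W_i\cap W_j$. The set $x+\frac12E_j$ lies in $\hat Q$ and is symmetric about a point of $\hat Z(u_i)$, so it lies in $\hat Z^2(u_i)$. Comparing widths gives $|\cdot|_{u_j}\le4d|\cdot|_{u_i}$, and the same holds with $i$ and $j$ interchanged. In the norm $|\cdot|_{u_i}$, the point $u_j$ therefore has length at most $4d$, and $V_j$ contains the ball of radius $1/(40d)$ about it. Since the $V_j$ are disjoint, only $O(1)$ of the sets $W_j$ contain $x$.

Let $\omega\le2$ be the shortest semiaxis of the ellipsoid of Lemma 2.1(2) for $Q$, and take the last coordinate along this axis. Then $Q$ contains a ball of radius $\omega$, and $\hat Q$ has width $\lesssim\omega+T^{-1}$ in the last coordinate.

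If $x\in\hat Z^2(w)$ and $|w_l|\ge\beta$, then $x$ is within $2/\beta$ of an endpoint of the chord of $\hat Q$ through $x$ parallel to the $l$th axis. By Fubini's theorem, for fixed $l$ and $\beta$ all such points lie in a set of volume

$$O(1/\beta)\ \text{ for every }l,\qquad O\big((\omega+T^{-1})/\beta\big)\ \text{ for }l<d. \tag{4.6}$$

Each $u_i$ has a coordinate of modulus at least $T/\sqrt d$. The bounded overlap and (4.6) give

$$\sum_i\nu_i\lesssim T^{-1}. \tag{4.7}$$

The cap $Z(u)$ contains $a+(Q-a)/(8T)$, and hence a ball of radius $\omega/(8T)$. So $Z(u)+T^{-1}B$ lies in a translate of $(1+8/\omega)Z(u)$, and (4.4) gives $\nu\lesssim\nu_i\lesssim\omega^{-d}\nu$. From (4.7) and (4.5),

$$M\lesssim T^{(d-1)/2}\min\{\sigma^{-1},\ \sigma\omega^{-d}\}. \tag{4.8}$$

*Thin bodies.* Put $\theta=(\omega+T^{-1})^{1/2}$. Let $I$ be the set of indices $i$ for which $V_i$ contains a point $w$ with $|w_l|\ge\theta T$ for some $l<d$. For such $i$ and $w$, Lemma 4.2 gives $W_i\subset\hat Z^2(w)$. Hence $\sum_{i\in I}\nu_i\lesssim\theta/T$, by (4.6) and the bounded overlap.

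For $i\notin I$, the set $V_i$ lies in $\{w\in3TB:|w_1|<\theta T\}$. Hence $\sum_{i\notin I}\nu_i^{-1}\lesssim\theta T^d$.

Apply the Cauchy–Schwarz inequality to each group, using (4.5) for the first and (4.7) for the second. Each group has $O((\theta T^{d-1})^{1/2})$ members, so

$$M\lesssim T^{(d-1)/2}\big(\omega^{1/4}+T^{-1/4}\big). \tag{4.9}$$

If $\sigma\ge1$ or $\omega\ge\sigma^{1/(2d)}$, then (4.3) follows from (4.8). Otherwise it follows from (4.9). □

**Remark 4.1** Covering by caps of a prescribed volume goes back to Bárány and Larman [10]. For fat bodies, (4.8) is a form of the primal–polar count of Arya, Arya, da Fonseca and Mount [11, Theorem 4.2]. Polytope approximation of thin bodies is studied in [12]. We need a bound that is uniform in $Q$ and can be summed over $\nu$, because the cuts below may make $Q$ very thin.

**Lemma 4.4** *Let $d\ge1$ and $0<\gamma\le\eta\le1/2$, and let $\xi^*\in B\subset\mathbb R^d$ be unknown. Suppose that each query $\xi\in\mathbb R^d$ is either accepted, or rejected with a vector $g$ such that $\langle g,\xi-\xi^*\rangle>\gamma\|g\|$. There is a deterministic strategy after which some convex combination of accepted points is within $\eta$ of $\xi^*$. It uses $O(\log(1/\gamma))$ queries if $d=1$, and*
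$$O\big(\eta^{-(d-1)/2}(1+\eta^{1/4}\log(1/\gamma))\big)$$
*queries if $d\ge2$.*

*Proof* The halfspace $\{x:\langle g,x-\xi\rangle\le0\}$ supplied by a rejection contains $\xi^*+\gamma B$.

Let $d=1$. Bisect $[-2,2]$ until the length is less than $2\gamma$. Keep the right half after an acceptance, and the indicated half after a rejection. If every accepted point were smaller than $\xi^*-\gamma$, the interval would always contain $[\xi^*-\gamma,\xi^*+\gamma]$. So some accepted point is at least $\xi^*-\gamma$. A symmetric run gives an accepted point that is at most $\xi^*+\gamma$, and these two points suffice.

Let $d\ge2$. Put $Q_0=2B$ and $\nu_j=2^{-j}\operatorname{vol}Q_0$, and let $J$ be the least integer with $2^{d-J}<\gamma^d$. At stage $j=0,\dots,J-1$, query all points of $X(Q_j,T,\nu_j)$ for every power of two $T\in[1/4,1/\eta]$. Intersect $Q_j$ with the halfspaces of all rejections to obtain $Q_{j+1}$. Every $Q_j$ contains $\xi^*+\gamma B$.

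Suppose the conclusion fails. By separation there is a unit vector $v$ such that
$$H=\{x:\langle v,x-\xi^*\rangle\ge-\eta\}$$
contains no accepted point. We show by induction that

$$\operatorname{vol}(Q_j\cap H)\le\nu_j\qquad(0\le j\le J). \tag{4.10}$$

This is clear for $j=0$. Assume it for $j$, and suppose that $\operatorname{vol}(Q_{j+1}\cap H)>\nu_j/2$. The set $Q_j\cap H$ is the cap $Z(v/s)$ of $Q_j$, where
$$s=\eta+\max_{x\in Q_j}\langle v,x-\xi^*\rangle\in[\eta,4].$$
Its volume lies in $[\nu_j/2,\nu_j]$. By Lemma 4.3, some point queried at stage $j$ is interior to $Q_{j+1}\cap H$. It was not accepted, because it lies in $H$. It was not rejected, because a rejected point lies on the boundary of a halfspace containing $Q_{j+1}$. This contradiction proves (4.10). But (4.10) is impossible for $j=J$, since $\xi^*+\gamma B\subset Q_J\cap H$.

It remains to count the queries. For fixed $T$, the values of $\sigma$ at successive stages form a geometric progression with ratio $1/2$. The terms $\min\{\sigma^{-1},\sigma^{1/(8d)}\}$ therefore have a sum bounded in terms of $d$ alone. As $(d-1)/2>1/4$, the total is at most a constant times
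$$\sum_TT^{(d-1)/2}(1+JT^{-1/4})\lesssim\eta^{-(d-1)/2}(1+J\eta^{1/4}).\qquad\square$$

We can now prove the main result.

**Theorem 4.1** *If $C$ is tame, then*
$$N(\mathcal M,\varepsilon)\asymp\begin{cases}\log(1/\varepsilon),&d\le1,\\ \varepsilon^{-(d-1)/2},&d\ge2.\end{cases}$$
*The upper bound uses evaluations in $C$ only. The lower bound holds for every convex body and for randomized algorithms.*

*Proof* *Upper bound.* The case $d=0$ follows from Theorem 3.1. For $d\ge1$, put $\eta=\rho\varepsilon/8$ and $\gamma=\eta^4/4$. Run Algorithm 2.1 with $r=\gamma/n$, at a cost of $O(\log(1/\varepsilon))$ evaluations. Identify the subspace $A$ of Lemma 2.3 with $\mathbb R^d$, placing the origin at a point of $K$. For $x^*\in S$, the point $\xi^*=\Pi_A(x^*)$ satisfies $\|\xi^*\|\le1$ and $\|\xi^*-x^*\|\le\gamma$.

Run the strategy of Lemma 4.4. To answer a query $\xi\in A$, compute $z=\Pi_C(\xi)$ and proceed as follows.

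- If $\|\xi-z\|>2\gamma$, reject and put $G=(\xi-z)/\|\xi-z\|$.
- Otherwise evaluate $F(z)$. If $z$ passes, accept. If it does not, reject and put $G=F(y(z))$.

In each rejection $\|G\|\le1$ and $\langle G,\xi-x^*\rangle>2\gamma$. This follows from the projection inequality in the first case and from Lemma 4.1(1) in the second. The component $g$ of $G$ parallel to $A$ thus satisfies $\langle g,\xi-\xi^*\rangle>\gamma\ge\gamma\|g\|$, as required.

At the end, some convex combination $\bar z$ of evaluated points that pass satisfies $\|\bar z-x^*\|\le\eta+3\gamma\le4\eta$. By Lemma 4.1(2), one of these points has residual at most $8\eta/\rho=\varepsilon$. Each query costs at most two evaluations, and $\eta^{1/4}\log(1/\gamma)$ is bounded. This gives the upper bound.

*Lower bound.* By Lemma 3.1(2) we may assume $d\ge2$. We use the notation of (3.1). For a unit vector $v\in L$, define the concave $1$-Lipschitz function
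$$f_v(z)=\min\{8\varepsilon,\ \rho_0-\langle v,z\rangle\}\qquad(z\in D).$$
For $x\in C$, write $\xi=\Pi_L(x)$ and $t=\langle e_0,x\rangle\ge0$, and put
$$\pi=\arg\min_{z\in D}\big\{\tfrac12\|z-\xi\|^2-tf_v(z)\big\},\qquad F_v(x)=\tfrac14\big(\xi-\pi+f_v(\pi)e_0\big).$$
Extend $F_v$ to $\mathbb R^n$ by composing with $\Pi_C$. We have $F_v(\rho_0v)=0$.

Optimality of $\pi$ means that $\langle\xi-\pi,z-\pi\rangle\le t(f_v(\pi)-f_v(z))$ for all $z\in D$. Let $\Delta$ denote the difference of a quantity at two points of $C$, and abbreviate $f=f_v(\pi)$. Adding the two optimality conditions gives

$$\langle\Delta\xi-\Delta\pi,\Delta\pi\rangle+\Delta t\,\Delta f\ge0. \tag{4.11}$$

Therefore $4\langle\Delta F_v,\Delta x\rangle\ge\|\Delta\xi-\Delta\pi\|^2\ge0$. Since $|\Delta f|\le\|\Delta\pi\|$, (4.11) also gives $\|\Delta\pi\|\le\|\Delta\xi\|+|\Delta t|\le\sqrt2\|\Delta x\|$. Hence $4\|\Delta F_v\|\le(1+2\sqrt2)\|\Delta x\|$, and $F_v\in\mathcal M$.

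Let $F_0$ be obtained in the same way from the constant function $8\varepsilon$, so that $\|F_0\|\ge2\varepsilon$. If $f_v(\Pi_D\xi)=8\varepsilon$, then $\Pi_D\xi$ minimizes both terms in the definition of $\pi$, and $F_v(x)=F_0(x)$. Thus $F_v=F_0$ outside the closed set
$$U_v=\{x:\langle v,\Pi_D\Pi_L\Pi_Cx\rangle\ge\rho_0-8\varepsilon\}.$$
If $U_v$ meets $U_{v'}$, then $\|v+v'\|\ge2(1-8\varepsilon/\rho_0)$, and so $\|v-v'\|^2\le64\varepsilon/\rho_0$. The unit sphere of $L$ therefore contains $\gtrsim\varepsilon^{-(d-1)/2}$ vectors with disjoint sets $U_v$. Lemma 3.1(1) completes the proof. □

**Remark 4.2** The exponent $(d-1)/2$ is that of polytope approximation in $\mathbb R^d$, due to Dudley [13] and to Bronshteyn and Ivanov [14]. Theorems 3.1 and 4.1 show that, on a tame body, $N(\mathcal F_1,\varepsilon)$ and $N(\mathcal M,\varepsilon)$ have the same order exactly when the body is strictly convex.

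## 5 Examples

The first example shows that the global convergence theorem of [3] does not hold under (1.2) alone.

**Example 5.1** Let $C=[-1,1]\times[0,1]$ and $F(s,t)=(2st,\,1-s^2)$. The symmetric part of the Jacobian is $\operatorname{diag}(2t,0)$. So $F$ is monotone on $C$, and $S=\{(\pm1,0)\}$.

In the notation of [3], start at $x^0=0$ with $G_0=F'(0)=0$ and solve the Newton system exactly. On the line $s=0$ we have $F=(0,1)$. The unit step is accepted, $y^0=(0,-1/\gamma_1)$, and the cut is
$$h_0(s,t)=(a+b)t+b/\gamma_1\le0.$$
If $b>0$, no point of $C$ satisfies it, and the next iterate is undefined. If $b=0$, the next iterate is $x^0$ again.

The second example shows that tameness cannot be removed from Theorem 3.1.

**Example 5.2** Let $n\ge3$, write $x=(s,t,w)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, and put
$$\chi(w)=\int_0^{\|w\|}\exp(-e^{1/r})\,dr,\qquad C=\{x:s^2+\chi(w)\le t\le1-s^2-\|w\|^2\}.$$
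The function $\chi$ is strictly convex, so $d=0$. We show that nevertheless
$$N(\mathcal F_1,\varepsilon)\gtrsim\big(\varepsilon\log(1/\varepsilon)\big)^{-(n-2)}.$$

Put $R=1/(n\log(1/\varepsilon))$, $m=\lfloor(R/(9\varepsilon))^{n-2}\rfloor$, $q=1/100$ and $\beta(r)=\min\{1,\max\{0,21-|r|\}\}$. Given signs $b_1,\dots,b_m$, let $s_j=\sum_{i\le j}b_iq^i$ and $s^*=s_m$, and define
$$\phi(s)=\sum_{j=1}^mb_jq^j\beta\Big(\frac{s-s_{j-1}}{q^j}\Big),\qquad\lambda(s)=\beta\Big(\frac{s-s^*}{q^{m+1}}\Big).$$
The $j$th term is supported on $I_j=\{s:|s-s_{j-1}|\le21q^j\}$ and is constant on $I_{j+1}\subset I_j$. Hence $\phi$ is $1$-Lipschitz. The support of $\lambda$ is $I_{m+1}$.

If $j\le m$ is the first index with $|s-s_{j-1}|>20q^j$, then $|\phi(s)-s^*|\le2q^j$ and $|s-s^*|\ge18q^j$. If there is no such index, then $\phi(s)=s^*$. In both cases $|\phi(s)-s^*|\le|s-s^*|/4$.

Let $\|w^*\|\le R$. For small $\varepsilon$, both $\chi(w^*)$ and $\|\nabla\chi(w^*)\|$ are at most $\exp(-\varepsilon^{-n})\le q^{2m+2}$. Put $x^*=(s^*,(s^*)^2+\chi(w^*),w^*)\in C$ and
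$$u(x)=\big(-2\phi(s),\ 1,\ -\lambda(s)\nabla\chi(w^*)\big),\qquad F(x)=\min\{2\varepsilon,\|x-x^*\|/4\}\,u(x).$$
The mapping $u$ is $3$-Lipschitz and $1\le\|u\|\le2$. So $F$ is $1$-Lipschitz, and $x^*$ is its only zero. For $x\in C$, convexity and nonnegativity of $\chi$ give
$$\langle u(x),x-x^*\rangle\ge\tfrac12(s-s^*)^2-(1-\lambda(s))\chi(w^*)\ge0,$$
where the last step holds because $\lambda(s)<1$ implies $|s-s^*|>20q^{m+1}$. Thus $F\in\mathcal F_1$.

Now consider a deterministic algorithm. The two choices of $b_j$ give disjoint intervals $I_{j+1}$. At the $j$th query $(s,t,w)$, choose $b_j$ so that $s\notin I_{j+1}$. Then $u$ at this query depends only on $b_1,\dots,b_j$, and we answer $2\varepsilon u$. After $m$ queries, a volume comparison provides $w^*$ with $\|w^*\|\le R$ at distance more than $8\varepsilon$ from every queried $w$. The resulting $F$ agrees with all the answers, and none of the $m$ evaluations succeeds.

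We have not determined the complexity on general bodies that are not tame, nor that of monotone mappings with $p\ge2$.
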